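\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\flr}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\Thet}{T_{\mathrm{heter}}}
\newcommand{\Thom}{T_{\mathrm{homog}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
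\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtcolorbox{graybox}{colback=gray!15,colframe=gray!15}
\newcounter{takeaway}
\newenvironment{takeawaybox}
 {\refstepcounter{takeaway}\begin{graybox}\textbf{Takeaway \thetakeaway:} }
 {\end{graybox}}

\title{What Remains of the Gap under Strong Interpolation:\\
Near-Tight Time Complexity of Asynchronous Stochastic\\
Convex Optimization with Arbitrary Computation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel workers that hold different data can need far more time than workers that share a dataset. For smooth convex functions, Tyurin (2026) showed that strong interpolation and a local Polyak--\L{}ojasiewicz condition let Rennala SGD keep its homogeneous guarantee on heterogeneous data. That guarantee is not accelerated, so it does not tell us whether the two \emph{optimal} time complexities agree. Under the same assumptions, we determine the dimension-free minimax time needed to reach a given mean squared distance to the solution set, up to logarithmic factors in the condition numbers and in the accuracy. One formula covers all time-varying worker speeds and all worker-dependent smoothness, curvature and noise constants. The lower bound holds for every randomized method, and a new asynchronous accelerated method attains it. The formula shows that the gap closes when speeds are constant, but not in general. For workers with equal constants, heterogeneity can act like multiplying the condition number $\kappa$ by $\min\{n,\kappa\}$, where $n$ is the number of workers, and up to logarithmic factors it never costs more. Noise alone can reopen the gap: for some periodic speeds, both settings take time $\widetilde\Theta(\sqrt\kappa)$ with exact gradients, while a noise level that is harmless for homogeneous workers raises the heterogeneous time to $\widetilde\Theta(\kappa)$.
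\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:main}
\textstyle \min\limits_{x\in\R^d}\Big\{f(x):=\frac1n\sum\limits_{i=1}^n f_i(x)\Big\},
\end{equation}
which is solved by $n$ asynchronous workers. Worker $i$ can only compute stochastic gradients $\nabla f_i(x;\xi)$ of its own function. Let $X_*$ be the solution set and $\dist(x)$ the Euclidean distance from $x$ to $X_*$. Given $x^0$ with $\dist(x^0)\le R$, the goal is a random point $\bar x$ with $\E[\dist^2(\bar x)]\le\eps$. We assume $R^2\ge16\eps$ throughout. Our assumptions are those of \citet[Theorem~3.8]{tyurin2026}, except that the constants $L_i\ge\mu_i>0$ and $\sigma_i\ge0$ may all depend on the worker.

\begin{assumption}[Convexity and local smoothness]\label{ass:smooth}
Each $f_i$ is convex and has an $L_i$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Strong interpolation]\label{ass:inter}
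The set $X_*$ is nonempty and is the set of minimizers of every $f_i$.
\end{assumption}
\begin{assumption}[Local Polyak--\L{}ojasiewicz (P\L) condition]\label{ass:pl}
For all $i$ and $x$, we have $\norm{\nabla f_i(x)}^2\ge2\mu_i(f_i(x)-\min f_i)$.
\end{assumption}
\begin{assumption}[Noise]\label{ass:noise}
Every computation uses a fresh independent sample $\xi$. The measurable mappings $\nabla f_i(\cdot;\cdot)$ satisfy $\E[\nabla f_i(x;\xi)]=\nabla f_i(x)$ and $\E\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma_i^2$ for all $x$.
\end{assumption}

Time is measured in the \emph{universal computation model} of \citet{tyurin2025}.
\begin{graybox}
Worker $i$ has a deterministic, locally integrable power $v_i:\R_+\to\R_+$. Put $V_i(s,t):=\int_s^tv_i$. A stochastic gradient started at time $s$ is delivered at the first time $t$ with $V_i(s,t)=1$.
\end{graybox}
The \emph{fixed computation model} is the case $v_i\equiv1/\tau_i$. A worker runs one computation at a time. A \emph{method} may start or abandon computations at any time and at any points of $\R^d$, depending on its own randomness and on the stochastic gradients delivered so far. Communication and arithmetic are free.

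We write $\Thet$ for the infimum of the times $T$ such that, in every dimension, some method returns at time $T$ a point with $\E[\dist^2(\bar x)]\le\eps$ on every problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise}. The method may know the powers and the constants. We say that the \emph{constants are equal} if $(L_i,\mu_i,\sigma_i)=(L,\mu,\sigma)$ for all $i$. In that case $\Thom$ is the same infimum for the problems in which all workers have the same function and the same stochastic gradient mapping.

\textbf{Notations.} Let $\kappa_i:=L_i/\mu_i$, $\kappa:=\max_i\kappa_i$ and $\omega_i:=\mu_i^2/\sigma_i^2\in(0,\infty]$, with the conventions $\infty\cdot0=0$ and $1/\infty=0$. Let $(a)_+:=\max\{a,0\}$. For equal constants, $\omega:=\mu^2/\sigma^2$ and $N:=\sigma^2/(\mu^2\eps)$. We use three logarithms,
\[
H:=\flr{\log_2\kappa}+1,\qquad P:=\ceil{\log_2(2R^2/\eps)},\qquad J:=\ceil{\log_2(2n\kappa^2)},
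\]
and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors that are polynomial in them.

\subsection{Previous work}
\textbf{Time complexity.} \citet{mishchenko2022} compared asynchronous methods in the fixed computation model. For nonconvex problems, \citet{tyurin2023} proved that \algname{Rennala SGD} is optimal with homogeneous data and \algname{Malenia SGD} is optimal with heterogeneous data. The noise term of the first depends on a harmonic mean of the $\tau_i$, and that of the second on their arithmetic mean. \citet{maranjyan2026} developed a counterpart of \algname{Malenia SGD} that avoids synchronization. \citet{tyurin2025} extended the nonconvex lower bounds to the universal model, for zero-respecting methods, and gave upper bounds for convex problems.

\textbf{Interpolation.} \citet{tyurin2026} asked which assumptions remove the difference between the two settings. He proved that first-order similarity, second-order similarity and weak interpolation do not. Under Assumptions~\ref{ass:smooth}--\ref{ass:noise} with equal constants, he showed that \algname{Rennala SGD} needs $\widetilde O(\kappa)$ rounds of $O(1+N/\kappa)$ gradients each, from whichever workers deliver them, in both computation models. Homogeneous workers need only $\widetilde O(\sqrt\kappa)$ rounds. The lower bounds of that paper apply when one of these assumptions is dropped, so the optimal time complexity of the class itself remained open.

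\textbf{Limits of acceleration.} Acceleration is known to be impossible under the restricted secant inequality and an upper error bound \citep{guille2022}. The dependence on the network cannot be accelerated in decentralized optimization over arbitrarily changing graphs \citep{kovalev2021}, and \citet{metelev2023} study slowly changing ones. \citet{woodworth2021} give optimal minibatch rates for interpolation learning with i.i.d.\ samples. These results do not cover a fixed collection of functions whose noisy gradients are computed concurrently at changing speeds.

\begin{graybox}
\textbf{Main question:} What is the optimal time complexity under strong interpolation and the local P\L{} condition, and for which computation dynamics does it equal the optimal homogeneous one?
\end{graybox}

\subsection{Contributions}
\textbf{One formula for all dynamics.} We define a quantity $\cI_\beta(T)$ from the powers and the constants. We prove that accuracy $\eps$ becomes attainable when $\cI_1(T)$ passes $1/\eps$, up to logarithmic factors in $\{\kappa_i\}$ and $\eps$. The lower bound (Theorem~\ref{thm:lower}) holds in sufficiently high dimension for all randomized methods, already for strongly convex functions.

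\textbf{A matching method.} \algname{Escrow SGD} attains the bound (Theorem~\ref{thm:upper}). It depends on the dynamics through a single parameter with $H+1$ possible values. A variant needs no knowledge of the dynamics, at the price of a factor of two in the powers and further logarithmic factors (Theorem~\ref{thm:adaptive}).

\textbf{The size of the remaining gap.} We also characterize $\Thom$ for all dynamics (Theorem~\ref{thm:homog}) and compare the two settings for equal constants. They agree when speeds are constant. They can differ by a factor $\widetilde\Theta(\sqrt\kappa)$ when speeds vary, and this can be caused by noise alone. Table~\ref{tab} gives examples.

\begin{table}[t]
\caption{Time complexities for three dynamics, up to logarithmic factors, under Assumptions~\ref{ass:smooth}--\ref{ass:noise} with equal constants. Here $N=\sigma^2/(\mu^2\eps)$, and $\bar\tau_m$ is the harmonic mean of the $m$ smallest times $\tau_i$. The last two columns are both upper and lower bounds.}
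\label{tab}
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lccc}
\toprule
\bf Dynamics & \bf \algname{Rennala SGD} \citep{tyurin2026} & $\Thet$ & $\Thom$\\
\midrule
Constant speeds (Cor.~\ref{cor:fixed}) & $\min_m\bar\tau_m(\kappa+\frac Nm)$ & $\min_m\bar\tau_m(\sqrt\kappa+\frac Nm)$ & $\min_m\bar\tau_m(\sqrt\kappa+\frac Nm)$\\[3pt]
Speeds $1/D$ or $1$, $\sigma=0$ (Cor.~\ref{cor:fluct}) & $\kappa$ & $\sqrt\kappa\min\{D,\sqrt n,\sqrt\kappa\}$ & $\sqrt\kappa$\\[3pt]
One steady worker, $G$ cohorts of $m$ (Cor.~\ref{cor:noise}) & $\kappa+\frac Nm$ & $\min\{\sqrt\kappa+N,\ \sqrt{\kappa\min\{G,\kappa\}}+\frac Nm\}$ & $\sqrt\kappa+\frac Nm$\\
\bottomrule
\end{tabular}}
\end{table}

\section{The Quantity That Governs the Time Complexity}
Fix a horizon $T>0$. A \emph{cut set} is a finite set $S=\{s_1<\dots<s_k\}\subset(0,T)$, possibly empty. With $s_0=0$ and $s_{k+1}=T$, let
\[
\textstyle B_i(S):=\sum_{j=0}^{k}\flr{V_i(s_j,s_{j+1})}.
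\]
This is the number of gradients that worker $i$ can compute if no computation may straddle a cut.

\begin{definition}[Usable information]\label{def:info}
For $\beta>0$, with $K$ ranging over the positive integers,
\begin{equation}\label{eq:info}
\cI_\beta(T):=\max_{K\ge1}\ \min_{|S|<K}\ \sum_{i=1}^n\frac{\mu_i^2}{\sigma_i^2}\left(B_i(S)-\flr{\frac{\beta\kappa_i}{K}}\right)_+ .
\end{equation}
\end{definition}
The sum takes finitely many values, so both extrema are attained. One can read \eqref{eq:info} as a game. The method chooses a number $K$ of rounds, and the adversary decides where they end. Worker $i$ spends its first $\flr{\beta\kappa_i/K}$ gradients on building momentum for its own function. Each further gradient adds $\mu_i^2/\sigma_i^2$ to the precision. The parameter $\beta$ only absorbs logarithms.

\begin{theorem}[Lower Bound]\label{thm:lower}
Take any powers and constants, and let $\beta_-:=10^{-6}H^{-4}$. Suppose that
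\[
\cI_{\beta_-}(T)\le\frac{10^{-6}}{H\eps}.
\]
Then there is a dimension $d$ with the following property. For every randomized method started at $x^0=0$, there is a problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise} and $\dist(x^0)\le R$ on which the point $\bar x$ returned at time $T$ has $\E[\dist^2(\bar x)]>\eps$. Each $f_i$ in this problem is $\mu_i$-strongly convex.
\end{theorem}

Lower bounds for homogeneous workers hide one sequence of directions that everybody must discover in order. Our construction attaches a few hidden directions to each of many deadlines and gives every worker its own subset of the deadlines. A worker is then obstructed only at the moments that matter for it, and its smoothness budget is spent only there. The gradients that cannot be obstructed are masked by noise. Noise occasionally lets a direction through early, but different deadlines use orthogonal directions, so such accidents do not propagate.

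\begin{takeawaybox}
Up to logarithmic factors in the condition numbers and the accuracy, no method reaches accuracy $\eps$ before the usable information reaches $1/\eps$.
\end{takeawaybox}

\section{A Method That Matches the Lower Bound}
When speeds change, a batch of \algname{Rennala SGD} estimates the gradient of a different mixture of the $f_i$ in each round. The usual accelerated analysis then fails, because it telescopes the values of a single function. \algname{Escrow SGD} (Algorithm~\ref{alg}) avoids this in three ways.

\textbf{Private averages.} All workers move a common point $z$, but each keeps its own average $y_i$. The analysis telescopes $f_i(y_i)$ separately for each $i$.

\textbf{Mass held in escrow.} The point $z$ carries a fixed total mass. A worker that starts a computation holds a small part of this mass at the point $z_i$ that it has read, and returns the mass together with the gradient. This compensates for the delay. When enough mass has circulated, the current \emph{window} closes and all mass is recalled.

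\textbf{Doubling weights.} We do not know in advance which workers will stay active. A worker's weight therefore starts very small and doubles as the worker keeps delivering, up to a cap determined by its noise.

The elementary step is that of accelerated stochastic approximation \citep{lan2012}, and the conservation of mass is in the spirit of push-sum \citep{kempe2003}. Separate momentum buffers for asynchronous workers were used, for another purpose, by \citet{hakimi2019}.

Fix $K\in\cK:=\{1,2,4,\dots,2^H\}$ and put
\[
t_i:=\flr{\kappa_i/K},\qquad \bar a_i:=\min\left\{\frac1{4K},\frac{\eps\omega_i}{8}\right\}.
\]
For $k\ge1$, define
\begin{equation}\label{eq:weights}
a_{i,k}:=\begin{cases}\bar a_i\,2^{-(J+1-\ceil{k/t_i})_+},&t_i\ge1,\\ \bar a_i,&t_i=0,\end{cases}
\qquad A_{i,k}:=\sum_{l=1}^ka_{i,l},\qquad w_{i,k}:=\frac{\kappa_ia_{i,k}^2}{A_{i,k}},
\end{equation}
and let $A_{i,0}:=0$. The counter $k_i$ is the number of gradients accepted from worker $i$ in the current phase, and $\Lambda$ always denotes $\sum_iA_{i,k_i}$. To \emph{start} worker $i$ means to request a stochastic gradient at
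\begin{equation}\label{eq:query}
x_i:=\big(A_{i,k_i}y_i+a_{i,k_i+1}z_i\big)/A_{i,k_i+1}.
\end{equation}

\begin{algorithm}[t]
\caption{\algname{Escrow SGD}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $\bar x=x^0$, parameter $K\in\cK$
\FOR{phase $p=1,\dots,P$}
\STATE $z\gets\bar x$; \ $y_i\gets\bar x$ and $k_i\gets0$ for all $i$
\WHILE{$\Lambda<22$}
\STATE Open a window: $u\gets z$, $\rho\gets2$, $M\gets9$, $W\gets0$; \ $z_i\gets z$ and $m_i\gets0$ for all $i$
\STATE Abandon all running computations and start every worker
\WHILE{$W<1$ and $\Lambda<22$}
\STATE Accept the next delivered gradient $g$, say from worker $i$ (ties are broken by index)
\STATE $k_i\gets k_i+1$; \ $(a,A,w)\gets(a_{i,k_i},A_{i,k_i},w_{i,k_i})$; \ $W\gets W+w$
\STATE \textbf{if} $m_i=0$ \textbf{then} $\rho\gets\rho-w$
\STATE $z\gets(Mz+wz_i-ag/\mu_i)/(M+w)$
\STATE $y_i\gets((A-a)y_i+az)/A$
\STATE $z_i\gets z$; \ $m_i\gets w_{i,k_i+1}$; \ $M\gets M+w-m_i$; \ start worker $i$
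\ENDWHILE
\STATE Close the window: $z\gets(Mz+\rho u+\sum_im_iz_i)/11$
\ENDWHILE
\STATE $\bar x\gets\frac1\Lambda\sum_iA_{i,k_i}y_i$
\ENDFOR
\STATE \textbf{Return} $\bar x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold, take any powers, and let $\beta_+:=10^5P^2J$. Suppose that
\[
\cI_{\beta_+}(T)>\frac{200P}{\eps}.
\]
Then for some $K\in\cK$, which does not depend on the functions, Algorithm~\ref{alg} stops by time $T$ and returns a point with $\E[\dist^2(\bar x)]\le\eps$.
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the main result:
\begin{equation}\label{eq:sandwich}
\sup\Big\{T:\ \cI_{\beta_-}(T)\le\tfrac{10^{-6}}{H\eps}\Big\}\ \le\ \Thet\ \le\ \inf\Big\{T:\ \cI_{\beta_+}(T)>\tfrac{200P}{\eps}\Big\}.
\end{equation}
The two sides differ by logarithmic factors in $\{\kappa_i\}$ and $\eps$. For arbitrary powers, which may vanish for long periods, this need not be a logarithmic factor in $T$. It is one in all the examples of Section~\ref{sec:gap}.

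\subsection{The dynamics need not be known}
\begin{theorem}[Upper Bound]\label{thm:adaptive}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold and put $P':=2(H+1)P$. There is a randomized variant of Algorithm~\ref{alg} that takes neither $K$ nor the powers as input, never interrupts a worker, and has the following guarantee. If $\cI_{10^5(P')^2J}(T)>200P'/\eps$, where $\cI$ is computed for the powers $v_i/2$, then the variant stops by time $T$ and returns a point with $\E[\dist^2(\bar x)]\le\eps$.
\end{theorem}

\begin{takeawaybox}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, formula \eqref{eq:info} describes the optimal time complexity for all computation dynamics, in the sense of \eqref{eq:sandwich}.
\end{takeawaybox}

\section{What Remains of the Gap}\label{sec:gap}
To compare the two settings we need the homogeneous complexity for arbitrary dynamics. For equal constants, define
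\[
\cH_\beta(T):=\frac{\mu^2}{\sigma^2}\min_{|S|\le\sqrt{\beta\kappa}}\ \sum_{i=1}^nB_i(S).
\]
\begin{theorem}[Homogeneous Setting]\label{thm:homog}
For equal constants, \eqref{eq:sandwich} holds with $\Thom$ and $\cH$ in place of $\Thet$ and $\cI$. Moreover, for all $\beta,T>0$,
\begin{equation}\label{eq:compare}
\cI_\beta(T)\ \ge\ \cH_{\beta\min\{4n,\,\beta\kappa\}}(T).
\end{equation}
\end{theorem}
The upper bound on $\Thom$ is attained by restarting the accelerated \algname{Rennala SGD} of \citet{tyurin2023} and \citet{tyurin2025}; we include its short proof for completeness. Inequality \eqref{eq:compare} says that, up to logarithmic factors in the parameters, a heterogeneous problem is never harder than a homogeneous problem with condition number $\kappa\min\{n,\kappa\}$.

\subsection{Constant speeds close the gap}
\begin{corollary}\label{cor:fixed}
Let $v_i\equiv1/\tau_i$, and order the workers so that $\tau_i\sqrt{\kappa_i}$ is nondecreasing. Then
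\[
\Thet=\widetilde\Theta\Bigg(\min_{1\le m\le n}\Bigg[\tau_m\sqrt{\kappa_m}+\frac1\eps\bigg(\sum_{i=1}^m\frac{\mu_i^2}{\sigma_i^2\tau_i}\bigg)^{-1}\Bigg]\Bigg).
\]
For equal constants, $\Thet$ and $\Thom$ are both $\widetilde\Theta\big(\min_m(\frac1m\sum_{i\le m}\frac1{\tau_i})^{-1}(\sqrt\kappa+\frac Nm)\big)$.
\end{corollary}
Both means in \citet{tyurin2026} are special cases of the noise term. Equal $\mu_i$ give the harmonic mean. If $\sigma_i=\sigma$ and the $\mu_i$ are proportional to $\tau_i$ with average $\mu$, as in his Theorem~3.7, then the term for $m=n$ equals $(\frac1n\sum_i\tau_i)\sigma^2/(n\mu^2\eps)$.

\subsection{Fluctuating speeds reopen it}
In the next two results, \emph{slot} $k$ is the time interval $(k-1,k]$.
\begin{corollary}\label{cor:fluct}
Let the constants be equal and $D\ge1$.
\begin{enumerate}
\item[(i)] If $1/(D\tau_i)\le v_i(t)\le1/\tau_i$ for all $i$ and $t$, then $\Thet\le\widetilde O(D)\,\Thom$.
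\item[(ii)] Let $\sigma=0$. Suppose that in slot $k$ the worker $i\equiv k\pmod n$ has power $1$ and all others have power $1/D$. Then $\Thom=\widetilde\Theta(\sqrt\kappa)$ and $\Thet=\widetilde\Theta(\sqrt\kappa\min\{D,\sqrt n,\sqrt\kappa\})$.
\end{enumerate}
\end{corollary}
By (ii), neither the factor $D$ in (i) nor the factor $\min\{n,\kappa\}$ in \eqref{eq:compare} can be improved in general by more than logarithms, even if no worker ever stops. \citet{tyurin2026} remarked that he had found no regime in which another method improves on both \algname{Rennala SGD} and \algname{Malenia SGD}. Take $n=D=\sqrt\kappa$ in (ii). The guarantee for \algname{Rennala SGD} is $\widetilde O(\kappa)$. So is the guarantee for accelerated \algname{Malenia SGD}, which waits for all workers in each of its $\widetilde O(\sqrt\kappa)$ rounds. \algname{Escrow SGD} needs $\widetilde O(\kappa^{3/4})$.

\subsection{Noise alone can reopen it}
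Suppose now that one machine is always available and is assisted by cohorts of devices that come online in turn.
\begin{corollary}\label{cor:noise}
Let the constants be equal and $n=Gm+1$. One worker has power $1$ at all times. The others form $G$ cohorts of $m$ workers. In slot $k$, the workers of the cohort $j\equiv k\pmod G$ have power $1$, and the other cohorts have power $0$. Then
\[
\Thom=\widetilde\Theta\Big(\sqrt\kappa+\frac Nm\Big),\qquad
\Thet=\widetilde\Theta\Big(\min\Big\{\sqrt\kappa+N,\ \sqrt{\kappa\min\{G,\kappa\}}+\frac Nm\Big\}\Big).
\]
\end{corollary}
Take $G=m^2=\kappa$. With exact gradients both times are $\widetilde\Theta(\sqrt\kappa)$. With $N=\kappa$, the workers still compute $N$ gradients within $\sqrt\kappa$ seconds, and $\Thom$ keeps its order. Yet $\Thet=\widetilde\Theta(\kappa)$. The steady worker can build momentum but has too few samples, whereas the cohorts have enough samples but cannot build momentum.

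\begin{takeawaybox}
Even for periodic dynamics, the heterogeneous time complexity is not the sum of a noiseless term and a statistical term. The two settings can agree on both terms and still differ by a factor $\widetilde\Theta(\sqrt\kappa)$.
\end{takeawaybox}

\section{Conclusions}
We characterized the time complexity of smooth convex stochastic optimization under strong interpolation and the local P\L{} condition, for all computation dynamics. These assumptions let workers pool their samples, but each worker has to build its own momentum. This costs at most logarithmic factors when speeds are constant, and it can cost all of the acceleration when they are not.

The result has limits. We did not optimize the constants or the logarithmic factors. The hard problems are high-dimensional and depend on the powers. The method uses $L_i,\mu_i,\sigma_i,R$ and $\eps$, and communication is free in the model. Function-value accuracy and weaker forms of interpolation are not characterized here.

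\appendix

\section{Proof of the Upper Bounds}\label{app:upper}
Two auxiliary facts, Lemmas~\ref{lem:qg} and~\ref{lem:cuts}, are stated in Appendix~\ref{app:aux}. Let $\phi_i:=(f_i-\min f_i)/\mu_i$. This function is convex and $\kappa_i$-smooth, it vanishes on $X_*$, and $\phi_i\ge\frac12\dist^2$ by Lemma~\ref{lem:qg}. The vector $\nabla f_i(x;\xi)/\mu_i$ is an unbiased estimate of $\nabla\phi_i(x)$ with variance at most $1/\omega_i$.

\begin{lemma}[One step]\label{lem:step}
Let $\phi$ be convex and $\kappa_0$-smooth with $\phi(x_*)=0$. Let $0<a\le A$, $M\ge0$ and $w\ge\kappa_0a^2/A$. Fix $y,z,\hat z\in\R^d$ and put $x=((A-a)y+a\hat z)/A$. Let $g$ be an unbiased estimate of $\nabla\phi(x)$ with variance at most $\nu$, and put
\[
z^+=\frac{Mz+w\hat z-ag}{M+w},\qquad y^+=\frac{(A-a)y+az^+}{A}.
\]
Then
\[
\E\Big[A\phi(y^+)+\tfrac{M+w}2\norm{z^+-x_*}^2\Big]\le(A-a)\phi(y)+\tfrac M2\norm{z-x_*}^2+\tfrac w2\norm{\hat z-x_*}^2+\frac{a^2\nu}{M+w}.
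\]
\end{lemma}
\begin{proof}
Convexity between $x$ and $y$ with weight $A-a$, and between $x$ and $x_*$ with weight $a$, gives $A\phi(x)\le(A-a)\phi(y)+a\inp{\nabla\phi(x)}{\hat z-x_*}$. Since $y^+-x=\frac aA(z^+-\hat z)$, smoothness then gives
\[
A\phi(y^+)\le(A-a)\phi(y)+a\inp{\nabla\phi(x)}{z^+-x_*}+\tfrac w2\norm{z^+-\hat z}^2 .
\]
We have $ag=M(z-z^+)+w(\hat z-z^+)$. The identity $2\inp{p-z^+}{z^+-x_*}=\norm{p-x_*}^2-\norm{z^+-x_*}^2-\norm{p-z^+}^2$, used with $p=z$ and $p=\hat z$, yields
\[
a\inp{g}{z^+-x_*}\le\tfrac M2\norm{z-x_*}^2+\tfrac w2\norm{\hat z-x_*}^2-\tfrac{M+w}2\norm{z^+-x_*}^2-\tfrac w2\norm{z^+-\hat z}^2 .
\]
Let $e=\nabla\phi(x)-g$. The point $z^+$ equals a deterministic vector plus $ae/(M+w)$, so $\E[a\inp{e}{z^+-x_*}]\le a^2\nu/(M+w)$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}[Bookkeeping]\label{lem:book}
Inside every window of Algorithm~\ref{alg}, after each completed update, $M+\rho+\sum_im_i=11$, $\rho>0$ and $M\ge1$. In every phase, finished or not, $\Lambda\le23$ and at most $91K$ windows are opened.
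\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:w}
w_{i,k}\le4Ka_{i,k}\ \text{ for }k>t_i,\qquad \sum_i\sum_{k\le t_i}w_{i,k}\le1,\qquad w_{i,k+1}\le4w_{i,k}.
\end{equation}
If $t_i=0$, then $w_{i,k}\le\kappa_ia_{i,k}\le Ka_{i,k}$. If $k>t_i\ge1$, the $t_i$ weights preceding $a_{i,k}$ are at least $a_{i,k}/2$. Hence $A_{i,k}\ge t_ia_{i,k}/2$, and the first bound follows from $\kappa_i\le2Kt_i$. For $k\le t_i$ we have $w_{i,k}\le\kappa_i2^{-J}$, so the double sum is at most $n\kappa^22^{-J}\le1$. The last bound holds because $a_{i,k+1}\le2a_{i,k}$. Since $a_{i,k}\le1/(4K)$, \eqref{eq:w} also gives $w_{i,k}\le1$ for all $k$.

When a gradient of worker $i$ is accepted, either $m_i=0$ and $\rho$ decreases by $w$, or $m_i=w$. In both cases $M+\rho+\sum_im_i$ is preserved. We have $W<2$, so $\rho\ge2-W>0$ and $\sum_im_i\le4W<8$. Therefore $M\ge11-2-8=1$.

Finally, $\Lambda\le22+1/(4K)$. By \eqref{eq:w}, the values $w$ accepted in a phase sum to at most $4K\Lambda+1\le88K+2$. Every window except the last one ends with $W\ge1$, so there are at most $88K+3\le91K$ windows.
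\end{proof}

\begin{lemma}[One phase]\label{lem:phase}
If a phase starts at $\bar x$ and finishes with $\bar x^+$, then, conditionally on the past, $\E[\dist^2(\bar x^+)]\le\frac12\dist^2(\bar x)+\frac\eps4$.
\end{lemma}
\begin{proof}
The times of all events and all scalars of the algorithm are deterministic, since they do not depend on the values of the gradients. Let $x_*$ be the projection of $\bar x$ onto $X_*$, and put
\[
\Psi:=\sum_iA_{i,k_i}\phi_i(y_i)+\frac M2\norm{z-x_*}^2+\frac\rho2\norm{u-x_*}^2+\sum_i\frac{m_i}2\norm{z_i-x_*}^2 .
\]
Initially $\Psi=\frac{11}2\dist^2(\bar x)$. Closing a window and opening the next one does not increase $\Psi$, by convexity of the squared norm.

Consider an accepted gradient of worker $i$. The variables $y_i,z_i,k_i$ have not changed since this computation started, so its query point \eqref{eq:query} is the point $x$ of Lemma~\ref{lem:step} with $y=y_i$ and $\hat z=z_i$. Its sample is independent of all gradients accepted earlier. The update removes the terms $(A-a)\phi_i(y_i)$, $\frac M2\norm{z-x_*}^2$ and $\frac w2\norm{z_i-x_*}^2$ from $\Psi$. The last of these is the worker's own term if $m_i=w$, and is taken from the term of $u=z_i$ if $m_i=0$. The update adds $A\phi_i(y_i^+)+\frac{M+w}2\norm{z^+-x_*}^2$. By Lemma~\ref{lem:step} and $M\ge1$, the expectation of $\Psi$ grows by at most $a^2/\omega_i\le a\eps/8$.

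The function $\dist^2$ is convex because $X_*$ is convex. At the end of the phase we therefore have
\[
\frac\Lambda2\E[\dist^2(\bar x^+)]\le\E\sum_iA_{i,k_i}\phi_i(y_i)\le\frac{11}2\dist^2(\bar x)+\frac{\Lambda\eps}8,
\]
and $\Lambda\ge22$.
\end{proof}

The next lemma shows that a slow run produces a good cut set for the adversary in \eqref{eq:info}.

\begin{lemma}\label{lem:cert}
If Algorithm~\ref{alg} with parameter $K$ has not stopped by time $T$, then there is a cut set $S$ with
\begin{equation}\label{eq:cert}
|S|<300KP,\qquad \sum_i\omega_i\big(B_i(S)-PJ\flr{\kappa_i/K}\big)_+\le184P/\eps .
\end{equation}
\end{lemma}
\begin{proof}
The windows, truncated at $T$, divide $[0,T]$ into at most $91KP$ intervals of positive length. For each such interval $[s,s']$, cut at $s'$ (unless $s'=T$) and at a point $s''\in(s,s')$ so close to $s'$ that $V_i(s'',s')<1$ for all $i$. This gives a set $S'$ of at most $182KP$ cuts. Worker $i$ computes without pause from time $s$, so at least $\flr{V_i(s,s'')}$ of its gradients are accepted in this window. Hence $B_i(S')\le\sum_pk_i^{(p)}$, where $k_i^{(p)}$ is the number of its gradients accepted in phase $p$ by time $T$.

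Since $a_{i,k}=\bar a_i$ for $k>Jt_i$, we have $\sum_i\bar a_i(k_i^{(p)}-Jt_i)_+\le\Lambda\le23$ in each phase. Summing over the phases,
\[
\sum_i\bar a_i\big(B_i(S')-PJt_i\big)_+\le23P .
\]
For the workers with $\bar a_i=1/(4K)$, the positive parts sum to at most $92KP$. By Lemma~\ref{lem:cuts}(a,b), at most $92KP$ further cuts make them all zero and increase no other count. All remaining workers have $\bar a_i=\eps\omega_i/8$, which gives \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the algorithm stops, Lemma~\ref{lem:phase} gives $\E[\dist^2(\bar x)]\le2^{-P}R^2+\eps/2\le\eps$. Suppose that it does not stop by time $T$ for any $K\in\cK$. Then \eqref{eq:cert} holds for every $K\in\cK$. We deduce that $\cI_{\beta_+}(T)\le184P/\eps$, which contradicts the hypothesis. Let $K'\ge1$ be the integer over which \eqref{eq:info} maximizes.

If $K'\ge300P$, take the largest $K\in\cK$ with $300KP\le K'$ and its set $S$ from \eqref{eq:cert}. Then $|S|<K'$. Either $K=2^H>\kappa$ and $\flr{\kappa_i/K}=0$, or $K'<600KP$ and $PJ\flr{\kappa_i/K}\le600P^2J\kappa_i/K'$. In both cases $PJ\flr{\kappa_i/K}\le\flr{\beta_+\kappa_i/K'}$.

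If $K'<300P$, use the empty cut set and compare it with the set $S$ for $K=1$. Lemma~\ref{lem:cuts}(a) gives $B_i(\emptyset)\le B_i(S)+300P$. The integer $PJ\flr{\kappa_i}+300P$ is at most $301PJ\kappa_i\le\beta_+\kappa_i/K'$.

In either case the inner minimum in \eqref{eq:info} is at most $184P/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let all workers compute without pause or interruption. Their delivery times are then determined by the powers alone. Modify a phase as follows. A gradient is accepted only if its computation began in the current window, and it is ignored otherwise. After each delivery, and after any change of window or epoch that it causes, the worker is started at its current point \eqref{eq:query}. Lemmas~\ref{lem:book} and~\ref{lem:phase} hold for this version with the same proofs.

The variant runs $P'$ epochs. In an epoch it maintains the scalars of one phase for every $K\in\cK$, which requires only the delivery times. The epoch ends as soon as one of these phases ends, and the smallest such $K$ is the \emph{winner}. Vectors and query points are maintained for just one $K$, drawn uniformly at the start of the epoch. If it is the winner, $\bar x$ is replaced by the output of its phase. Otherwise $\bar x$ is kept.

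The epochs and their winners are deterministic. Let $e_p$ be the value of $\E[\dist^2(\bar x)]$ after $p$ epochs. By Lemma~\ref{lem:phase},
\[
e_{p+1}-\frac\eps2\le\Big(1-\frac1{2(H+1)}\Big)\Big(e_p-\frac\eps2\Big),
\]
so $e_{P'}\le\eps/2+2^{-P}R^2\le\eps$.

Suppose that the variant has not stopped by time $T$, and fix any $K\in\cK$. Each epoch is a possibly unfinished phase for $K$, so we can repeat the proof of Lemma~\ref{lem:cert} with $P'$ in place of $P$. Only the count of accepted gradients changes. Put $V=V_i(s,s'')$. Worker $i$ makes at least $\flr V$ deliveries in $(s,s'']$, and all but possibly the first are accepted. Since $(\flr V-1)_+\ge\flr{V/2}$, we obtain \eqref{eq:cert} for the powers $v_i/2$. The proof of Theorem~\ref{thm:upper} now gives a contradiction.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
We use several known tools: smoothed maxima of affine functions \citep{nemirovski1983,guzman2015}, random directions \citep{woodworth2018}, a radial term that neutralizes distant queries \citep{diakonikolas2019}, and Bernoulli masking of the next direction \citep{arjevani2023}. The new ingredient is the system of worker-specific deadlines in the following proposition.

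\begin{proposition}\label{prop:barrier}
Let $S$ be a cut set, let $q_s>0$ satisfy $\sum_{s\in S}q_s\le1$, and put $\ell:=\ceil{\log_2(|S|+1)}+3$. Suppose that sets $S_1,\dots,S_n\subseteq S$ satisfy
\begin{equation}\label{eq:barrier}
\sum_{s\in S_i}\frac1{q_s}\le\frac{\kappa_i}{2400\,\ell^2}\quad\text{for all }i,\qquad\sum_i\omega_iB_i(S_i)\le\frac{10^{-5}}\eps .
\end{equation}
Then the conclusion of Theorem~\ref{thm:lower} holds. Workers with the same constants and the same set $S_i$ receive the same function and the same stochastic gradient mapping.
\end{proposition}

\begin{proof}
Put $\theta_i:=8\eps\omega_i$. We construct $1$-strongly convex, $\kappa_i$-smooth functions $F_i$ with a common minimizer $x^\circ$ satisfying $\norm{x^\circ}^2\le2$, and unbiased gradient estimates $G_i$ with variance at most $1/\theta_i$. We show that the mean squared error of the method on them is at least $3/16$. This suffices. Indeed, with $r=\sqrt{8\eps}$, the functions $f_i(x)=\mu_ir^2F_i(x/r)$ and the mappings $\mu_irG_i(x/r;\xi)$ satisfy all the assumptions. They have $\dist^2(0)\le16\eps\le R^2$, and the error on them is at least $3\eps/2$.

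\medskip\noindent\emph{Step 1: cells.} Call worker $i$ \emph{plain} if $S_i=\emptyset$ and \emph{gated} otherwise. Let $\bar S=S\cup\{T\}$ and $q_T=1$. For a gated worker, let $\bar S_i=S_i\cup\{T\}$. For $s\in\bar S_i$, let $s_i^-$ be the largest element of $S_i\cup\{0\}$ below $s$, and put $n_{i,s}=\flr{V_i(s_i^-,s)}$. Put $n_{i,s}=0$ in all other cases. Define
\[
\zeta_s:=\sum_i\theta_in_{i,s},\qquad p_s:=\frac{q_s/4+2000\,\zeta_s}{\ell}\qquad(s\in\bar S).
\]
By \eqref{eq:barrier}, $\sum_s\zeta_s\le\sum_i\theta_iB_i(S_i)\le8\cdot10^{-5}$, so $\ell\sum_sp_s\le1$.

Each deadline $s\in\bar S$ has $\ell$ \emph{cells} $c=(s,j)$, $1\le j\le\ell$, of mass $p_c:=p_s$. Take orthonormal vectors $u_0$ and $(u_c)$ in $\R^d$, and let
\[
\textstyle x^\circ:=u_0+\sum_c\sqrt{p_c}\,u_c,\qquad\text{so that }\norm{x^\circ}^2\le2 .
\]

\noindent\emph{Step 2: functions.} A plain worker gets $F_i(x)=\frac12\norm{x-x^\circ}^2$.

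Fix a gated worker $i$. List the cells of the deadlines in $\bar S_i$ in lexicographic order as $c_1,\dots,c_t$, and write $u_k=u_{c_k}$ for $1\le k\le t$. Since $1/q_T=1\le\sum_{s\in S_i}1/q_s$,
\[
\sum_k\frac1{p_{c_k}}\le4\ell^2\sum_{s\in\bar S_i}\frac1{q_s}\le8\ell^2\sum_{s\in S_i}\frac1{q_s}\le\frac{\kappa_i}{300}.
\]
In particular $\kappa_i\ge300$. Put
\[
\lambda=\frac1{\kappa_i-1},\qquad\Gamma=2\sqrt{\kappa_i},\qquad\gamma_k=\frac{12}{\sqrt{p_{c_k}}},\qquad b_k=9+2\lambda\sum_{l\ge k}\gamma_l^2 .
\]
We have $\sum_k\gamma_k^2\le0.48\kappa_i$. Hence $9\le b_k\le10$ and $12\le\gamma_k\le\Gamma/2$. Also $\Gamma\ge34$ and $\lambda\Gamma\le1$. Define
\begin{align*}
h(y)&:=\max\Big\{\max_k\big(b_k-\gamma_k\inp{u_k}y\big),\ \ \Gamma(\norm y-4),\ \ -\inp{x^\circ}y\Big\},\\
F_i(x)&:=\tfrac12\norm x^2+\min_y\Big\{h(y)+\tfrac1{2\lambda}\norm{y-x}^2\Big\}.
\end{align*}
We call the three kinds of terms in $h$ the \emph{gates}, the \emph{radial term} and the \emph{final term}. The minimum is the Moreau envelope of $h$. It is convex and $1/\lambda$-smooth, and its gradient is $(x-y)/\lambda$, where the \emph{proximal point} $y$ is characterized by $(x-y)/\lambda\in\partial h(y)$. Thus $F_i$ is $1$-strongly convex and $\kappa_i$-smooth.

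At $y=(1+\lambda)x^\circ$, the final term is at least $-2(1+\lambda)$. Each gate is at most $10-12(1+\lambda)$, and the radial term is at most $-2\Gamma$. So the final term is active and $-x^\circ\in\partial h(y)$. This means that $y$ is the proximal point of $x^\circ$, and $\nabla F_i(x^\circ)=0$.

\medskip\noindent\emph{Step 3: what a gradient reveals.} The function $h$ is $\Gamma$-Lipschitz. If $\norm x>10$, the proximal point therefore has norm greater than $9$. There $\Gamma(\norm y-4)>10+\Gamma\norm y/2$, so only the radial term is active. Hence $\nabla F_i(x)=x+\Gamma x/\norm x$, which involves none of the vectors $u$.

Now let $\norm x\le10$. Put $\delta:=\kappa^{-3/2}$ and $Z(x):=\{l:|\inp{u_l}x|\le\delta\}$. Suppose that $Z=Z(x)$ is nonempty, and let $k=\min Z$. Let $h'$ be the maximum of the radial term, the gates $l\notin Z$ and the gate $k$. Let $h''$ be the same maximum with the gate $k$ replaced by the constant $b_k$. Let $y'$ and $y''$ be the proximal points of $x$ for $h'$ and $h''$, and put
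\[
G'=x+(x-y')/\lambda,\qquad G''=x+(x-y'')/\lambda .
\]
The vector $G''$ is a function of $x$, $Z$ and $(u_l)_{l\notin Z}$. The vector $G'$ depends in addition only on $u_k$. We claim that
\begin{equation}\label{eq:reveal}
\nabla F_i(x)=G',\qquad\norm{G'-G''}^2\le2\gamma_k^2=288/p_{c_k}.
\end{equation}

The radial term is inactive at the origin. The optimality condition for $y'$ can thus be written as $(1+\alpha)y'=x+\lambda\sum_l\alpha_l\gamma_lu_l$, where $\alpha\ge0$, $\alpha_l\in[0,1]$, and the sum is over the gates of $h'$. The same reasoning applies to $y''$. It follows that
\[
|\inp{u_k}{y'}|\le\delta+\lambda\gamma_k,\qquad|\inp{u_l}{y'}|\le\delta\ \text{ for }l\in Z\setminus\{k\},\qquad|\inp{u_k}{y''}|\le\delta .
\]
The choice of $\delta$ ensures $\Gamma\delta\le\lambda\gamma_k^2$ and $2\delta\le\lambda\gamma_k$. At $y'$, the gate $k$ is at least $b_k-\lambda\gamma_k^2-\Gamma\delta/2$, which is at least $9$. A gate $l\in Z\setminus\{k\}$ has $l>k$, so it is at most $b_k-2\lambda\gamma_k^2+\Gamma\delta/2$ and does not exceed the gate $k$. The final term is at most $\sqrt2\norm{y'}\le\max\{9,\Gamma(\norm{y'}-4)\}\le h'(y')$. Thus $h(y')=h'(y')$. Since $h\ge h'$ everywhere, $y'$ is also the proximal point for $h$. This proves the first part of \eqref{eq:reveal}.

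Both proximal objectives are $1/\lambda$-strongly convex, and $|h'(y)-h''(y)|\le\gamma_k|\inp{u_k}y|$. Therefore
\[
\tfrac1\lambda\norm{y'-y''}^2\le(h'-h'')(y'')+(h''-h')(y')\le\gamma_k(2\delta+\lambda\gamma_k)\le2\lambda\gamma_k^2,
\]
which proves the second part.

\medskip\noindent\emph{Step 4: stochastic gradients.} Let $\xi$ be uniform on $[0,1]$. For a plain worker, put
\[
\pi_i:=\min\{1,2\theta_i\},\qquad G_i(x;\xi):=x-\frac{\mathbf 1[\xi\le\pi_i]}{\pi_i}\,x^\circ .
\]
A gated worker returns $\nabla F_i(x)$ if $\norm x>10$ or $Z(x)=\emptyset$. Otherwise, let $s$ be the deadline of the cell $c_k$ with $k=\min Z(x)$, and put
\[
\pi_{i,s}:=\min\{1,288\theta_i/p_s\},\qquad G_i(x;\xi):=G''+\frac{\mathbf 1[\xi\le\pi_{i,s}]}{\pi_{i,s}}(G'-G'').
\]
The variable $\mathbf 1[\xi\le\pi]/\pi$ has mean $1$ and variance $(1-\pi)/\pi$. By \eqref{eq:reveal}, all these estimates are unbiased and have variance at most $1/\theta_i$.

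\medskip\noindent\emph{Step 5: a simulation.} Draw the orthonormal system uniformly at random. We may draw each sample $\xi$ at the moment of delivery, from stacks of independent uniform variables prepared in advance. A plain worker has a stack of $B_i(\emptyset)$ variables. A gated worker has, for each $s\in\bar S_i$, a stack $(i,s)$ of $n_{i,s}$ variables, which it uses for the computations that begin and end in $[s_i^-,s]$. It has one more stack for all its other computations. These stacks cannot run out by time $T$. Every delivery uses a fresh variable, so the run has the correct distribution.

We compare the real run with a simulated run of the same method, using the same randomness. The simulation maintains a set of \emph{exposed} cells, initially empty, and processes deliveries one at a time. It answers a query $x$ of worker $i$ as follows.
\begin{itemize}
\item For a plain worker, it aborts if $\xi\le\pi_i$ and returns $x$ otherwise.
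\item For a gated worker with $\norm x>10$, it returns $x+\Gamma x/\norm x$.
\item For a gated worker with $\norm x\le10$, let $\widetilde Z$ consist of the indices $l$ such that $c_l$ is unexposed or $|\inp{u_l}x|\le\delta$. The simulation aborts if $\widetilde Z=\emptyset$. Otherwise it applies the formulas of Steps 3 and 4 with $\widetilde Z$ in place of $Z(x)$, and it exposes the cell $c_k$, $k=\min\widetilde Z$, if $\xi\le\pi_{i,s}$.
\end{itemize}
The simulated answers depend on the orthonormal system only through the exposed vectors. Hence, given the simulated history, $u_0$ and each unexposed $u_c$ are uniform on the unit sphere orthogonal to the exposed vectors. Consider three events.

$E_1$: just before each simulated delivery, $|\inp{u_c}x|\le\delta$ for every unexposed cell $c$ and every point $x$ with $\norm x\le10$ at which a worker is computing; and the simulated output $\hat x$, if there is one, satisfies $|\inp{u_0}{\hat x}|\le\norm{\hat x}/4$. There are $C=\ell|\bar S|$ cells and at most $Q=\sum_iB_i(\emptyset)$ deliveries. By Chebyshev's inequality, $E_1$ fails with probability at most $(100nQC\delta^{-2}+16)/(d-C)$. Choose $d$ so that this is at most $1/16$.

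$E_2$: for every $s\in\bar S$, the stacks $(i,s)$ together contain fewer than $\ell$ variables with $\xi\le\pi_{i,s}$. For a given $s$, these are independent events whose probabilities sum to at most $288\zeta_s/p_s\le0.144\ell$. At least $\ell$ of them occur with probability at most $(0.144\ell)^\ell/\ell!\le(0.144e)^\ell\le2^{-\ell}$. So $E_2$ fails with probability at most $|\bar S|2^{-\ell}\le1/8$.

$E_3$: no variable in the stack of a plain worker $i$ is at most $\pi_i$. This fails with probability at most $2\sum_i\theta_iB_i(S_i)\le1/16$.

\medskip\noindent\emph{Step 6: the deadlines hold.} Assume $E_1\cap E_2\cap E_3$, which has probability at least $3/4$. We show by induction over the deliveries that the simulation does not abort and that, for every $s\in\bar S$, fewer than $\ell$ cells of $s$ are exposed at times up to and including $s$.

Plain workers do not cause an abort, by $E_3$. They expose nothing, and neither do queries with $\norm x>10$. Consider then a computation of a gated worker $i$ at a point $x$ with $\norm x\le10$, begun at time $t_0$ and delivered at time $t_1\in(t_0,T]$. Let $s$ be the first element of $\bar S_i$ greater than $t_0$. By induction, some cell $c$ of $s$ was unexposed when the computation began. It was still unexposed just before the next delivery of any worker, so $|\inp{u_c}x|\le\delta$ by $E_1$. Thus $\widetilde Z$ is nonempty, and its first cell belongs to a deadline $s'\in\bar S_i$ with $s'\le s$.

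If $t_1>s'$, exposing that cell does not affect the claim. If $t_1\le s'$, then $s'>t_0$, so $s'=s$ and the computation lies in $[s_i^-,s]$. An exposure then uses up a variable with $\xi\le\pi_{i,s}$ from the stack $(i,s)$. By $E_2$, this happens fewer than $\ell$ times for the deadline $s$. This completes the induction.

On $E_1$ we have $\widetilde Z=Z(x)$ at every such delivery. So the real and the simulated runs coincide on $E_1\cap E_2\cap E_3$. If $\norm{\hat x}\ge2$, then $\norm{\hat x-x^\circ}\ge2-\sqrt2>1/2$. Otherwise $\inp{u_0}{x^\circ-\hat x}\ge1/2$. The squared error, averaged over everything, is therefore at least $\frac34\cdot\frac14=\frac3{16}$. Some fixed orthonormal system attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\beta=\beta_-$. For $r=0,\dots,H$, let $C_r$ attain the minimum in \eqref{eq:info} for $K=2^r$, and put $t_{i,r}=\flr{\beta\kappa_i2^{-r}}$. Then $C_0=\emptyset$ and $t_{i,H}=0$. Let $r_i$ be the first $r$ with $B_i(C_r)\ge2t_{i,r}$. At this level $B_i(C_{r_i})\le2(B_i(C_{r_i})-t_{i,r_i})_+$. Grouping the workers by $r_i$ gives
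\begin{equation}\label{eq:load}
\sum_i\omega_iB_i(C_{r_i})\le2(H+1)\,\cI_\beta(T)\le10^{-5}/\eps .
\end{equation}

Let $S=\bigcup_rC_r$. For $s\in S$, let $q_s=2^{-r}/H$, where $r\ge1$ is the first index with $s\in C_r$. Then $\sum_sq_s\le1$. Also $|S|+1\le2^{H+1}$, so $\ell\le H+4\le5H$.

Fix $i$ and put $S_i^0=\emptyset$. For $r=1,\dots,r_i$, Lemma~\ref{lem:cuts}(c) gives a set $S_i^r$ with $S_i^{r-1}\subseteq S_i^r\subseteq S_i^{r-1}\cup C_r$ and $B_i(S_i^r)\le B_i(C_r)$, and with
\[
|S_i^r\setminus S_i^{r-1}|\le2B_i(S_i^{r-1})\le2B_i(C_{r-1})\le4t_{i,r-1}\le8\beta\kappa_i2^{-r}.
\]
Let $S_i=S_i^{r_i}$. Each cut added at level $r$ has $1/q_s\le H2^r$, so
\[
\sum_{s\in S_i}\frac1{q_s}\le8\beta\kappa_iH^2\le\frac{\kappa_i}{2400\,(5H)^2}.
\]
Together with \eqref{eq:load}, this is \eqref{eq:barrier}. Proposition~\ref{prop:barrier} completes the proof.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
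\begin{lemma}[\citealp{karimi2016}]\label{lem:qg}
Suppose that $g$ has a Lipschitz gradient, attains its minimum $g^*$, and satisfies $\norm{\nabla g(x)}^2\ge2\mu(g(x)-g^*)$ for all $x$. Then $g(x)-g^*$ is at least $\mu/2$ times the squared distance from $x$ to the set of minimizers of $g$.
\end{lemma}

\begin{lemma}\label{lem:cuts}
Fix a worker $i$ and cut sets $S$ and $C$.
\begin{enumerate}
\item[(a)] Adding one cut to $S$ lowers $B_i$ by $0$ or $1$.
\item[(b)] If $B_i(S)\ge1$, then some additional cut lowers $B_i$ by $1$.
\item[(c)] There is a set $S'$ with $S\subseteq S'\subseteq S\cup C$, $B_i(S')\le B_i(C)$ and $|S'\setminus S|\le2B_i(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $V_i(s,t)$ the work of the interval $[s,t]$. Part (a) follows from $\flr{a+b}-\flr a-\flr b\in\{0,1\}$.

For (b), take an interval of $S$ with work $V\ge1$, and let $\varphi$ be the fractional part of $V$. By continuity, we can cut it so that the first piece has work $(1+\varphi)/2$. The two pieces then contribute $0$ and $\flr V-1$.

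For (c), take an inclusion-minimal $S'$ between $S$ and $S\cup C$ with $B_i(S')=B_i(S\cup C)$. By (a), $B_i(S')\le B_i(C)$. Two adjacent pieces separated by a cut of $S'\setminus S$ have total work at least $1$, since otherwise that cut could be removed. If an interval of $S$ with work $V$ is split into $j$ pieces, we therefore have $\flr{j/2}\le\flr V$, and so $j-1\le2\flr V$. Summing over the intervals of $S$ gives the bound.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}
\begin{proof}[Proof of Theorem~\ref{thm:homog}]
\emph{Lower bound.} Let $S$ attain the minimum in $\cH_{\beta_-}(T)$. Apply Proposition~\ref{prop:barrier} with $S_i=S$ for all $i$ and $q_s=1/|S|$. We have $\ell\le5H$ and $\sum_s1/q_s=|S|^2\le\beta_-\kappa$, so \eqref{eq:barrier} holds whenever $\cH_{\beta_-}(T)\le10^{-5}/\eps$. All workers receive the same function and the same mapping.

\emph{Upper bound.} Let $K=\ceil{3\sqrt\kappa}\le4\sqrt\kappa$ and $b=\flr{4K/(\kappa\eps\omega)}+1$. Run $P$ phases of $K$ rounds. Each phase starts from $y=z=\bar x$ and returns its final $y$. Round $k$ restarts all workers at one point, averages the first $b$ gradients, divides the average by $\mu$, and makes the step of Lemma~\ref{lem:step} with
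\[
M=0,\quad w=1,\quad\hat z=z,\quad a=\frac k{2\kappa},\quad A=A_k:=\frac{k(k+1)}{4\kappa},\quad\nu=\frac1{\omega b}.
\]
Summing the inequalities of that lemma gives $\frac{A_K}2\E[\dist^2(y)]\le\frac12\dist^2(\bar x)+\frac{A_KK}{2\kappa\omega b}$. Since $A_K\ge2$, we get $\E[\dist^2(y)]\le\frac12\dist^2(\bar x)+\frac\eps4$, and $P$ phases give accuracy $\eps$.

If this method has not stopped by time $T$, cut at and just before the end of each round, as in Lemma~\ref{lem:cert}. This gives $|S|\le8P\sqrt\kappa\le\sqrt{\beta_+\kappa}$ and $\sum_iB_i(S)\le KP(b-1)$. Hence $\cH_{\beta_+}(T)\le64P/\eps$.

\emph{Comparison.} Take $K=\ceil{\sqrt{n\beta\kappa}}$ in \eqref{eq:info}, a minimizing set $S$, and $t=\flr{\beta\kappa/K}$. By Lemma~\ref{lem:cuts}(a,b), adding at most $nt$ cuts gives a set $S'$ with $B_i(S')\le(B_i(S)-t)_+$ for all $i$. Since $|S'|\le2\sqrt{n\beta\kappa}$, we get $\cH_{4n\beta}\le\cI_\beta$. The choice $K=\flr{\beta\kappa}+1$ gives $\cH_{\beta^2\kappa}\le\cI_\beta$ directly.
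\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $\psi(T)=T\sum_{i:\,\tau_i\sqrt{\kappa_i}\le T}\omega_i/\tau_i$. The first time $T_0$ with $\psi(T_0)\ge1/\eps$ is within a factor of two of the minimum in the statement. Also $\psi(cT)\ge c\,\psi(T)$ for $c\ge1$. By \eqref{eq:sandwich}, it is enough to prove
\[
\cI_\beta(T)\le\sqrt\beta\,\psi\big(T/\sqrt\beta\big),\qquad\text{and}\qquad\cI_\beta(T)\ge\frac{3\sqrt\beta}{H+1}\,\psi\Big(\frac T{6\sqrt\beta}\Big)\ \text{ for }\beta\ge1 .
\]
For the first bound, cut $[0,T]$ into $K$ equal pieces, and consider a worker with $T\le\tau_i\sqrt{\beta\kappa_i}$. If $K>T/\tau_i$, then $B_i=0$. Otherwise $B_i\le T/\tau_i\le\beta\kappa_i/K$. So this worker contributes nothing to \eqref{eq:info}. Every other worker contributes at most $\omega_iT/\tau_i$.

For the second bound, consider a worker with $T\ge6\tau_i\sqrt{\beta\kappa_i}$, and let $K$ be the power of two in $[\sqrt{\beta\kappa_i},2\sqrt{\beta\kappa_i})$. Every $S$ with $|S|<K$ has $B_i(S)\ge T/\tau_i-K$. So for this $K$ the worker contributes at least $\omega_iT/(2\tau_i)$. At most $H+1$ values of $K$ occur, and we take the best of them.

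For equal constants, cutting into $\flr{\sqrt{\beta\kappa}}+1$ equal pieces proves the first bound for $\cH_\beta$ as well. Since $\Thom\le\Thet$, we get $\Thom=\widetilde\Theta(T_0)$. Finally, let $\Phi_m=(m\sqrt\kappa+N)/\sum_{i\le m}\tau_i^{-1}$. Then $\Phi_m\le\tau_m\sqrt\kappa+N/\sum_{i\le m}\tau_i^{-1}$. For $m\ge2$, $\Phi_m$ is a weighted average of $\Phi_{m-1}$ and $\tau_m\sqrt\kappa$, so a minimizing index has $\tau_m\sqrt\kappa\le\Phi_m$. This inequality also holds for $m=1$. Thus $\min_m\Phi_m=\Theta(T_0)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fluct} and~\ref{cor:noise}]
The quantities $\cI_\beta$ and $\cH_\beta$ are nondecreasing in the powers. Corollary~\ref{cor:fluct}(i) therefore follows from the bounds in the previous proof, applied to $\cI$ with the times $D\tau_i$ and to $\cH$ with the times $\tau_i$.

In the two examples all powers are at most $1$. No gradient arrives before time $1$, so both complexities are at least $1$, and it suffices to consider integer $T$. Cutting at all multiples of $1/2$ uses $2T-1$ cuts and makes every $B_i$ zero. This gives $\Thet\ge\Thom=\widetilde\Omega(\sqrt\kappa)$. It also shows that only $K<2T$ matters in \eqref{eq:info}.

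\emph{Corollary~\ref{cor:noise}.} At least $T-|S|$ slots have no cut in their interior. The counts $B_i(S)$ of the cohort workers therefore sum to at least $m(T-|S|)$. The counts of all workers sum to at most $2mT$. Hence $\Thom=\widetilde\Theta(\sqrt\kappa+N/m)$, and for every $K$,
\begin{equation}\label{eq:cohort}
\cI_\beta(T)\ge\omega\,m\,\big(T-K-G\flr{\beta\kappa/K}\big)_+ .
\end{equation}
Taking $K=\ceil{\sqrt{G\beta\kappa}}$ or $K=\flr{\beta\kappa}+1$ gives $\Thet=\widetilde O(U+N/m)$, where $U:=\sqrt{\kappa\min\{G,\kappa\}}$. The steady worker alone gives $\Thet=\widetilde O(\sqrt\kappa+N)$.

Conversely, suppose that $2T\ceil{T/G}\le\beta\kappa$. For $K<2T$, each cohort worker has $B_i(\emptyset)\le\ceil{T/G}\le\beta\kappa/K$. Only the steady worker contributes, and $\cI_\beta(T)\le\omega T$. Thus $\Thet=\widetilde\Omega(\min\{U,N\})$. Together with $\Thet\ge\Thom$, this matches the first entry of the claimed minimum when $N\le U$ and the second entry when $N>U$.

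\emph{Corollary~\ref{cor:fluct}(ii).} Counting uncut slots as above gives $\Thom=\widetilde O(\sqrt\kappa)$. It also gives \eqref{eq:cohort} with $m=1$ and $G=n$, so $\Thet=\widetilde O(\sqrt{\kappa\min\{n,\kappa\}})$. Part (i) gives $\Thet=\widetilde O(D\sqrt\kappa)$.

For the lower bound, let $K<2T$ and cut $[0,T]$ into $K$ equal pieces. If $K<2T/D$, we use $B_i\le T/D+\ceil{T/n}$. If $K\ge2T/D$, the work of worker $i$ in a piece is at most $\frac12+x$, where $x$ is the time in this piece that belongs to its own slots. Since $\flr{\frac12+x}\le2x$, we get $B_i\le2\ceil{T/n}$. In both cases
\[
KB_i\le2T^2/D^2+4T\ceil{T/n}.
\]
So $\cI_\beta(T)=0$ whenever the right-hand side is at most $\beta\kappa$. Theorem~\ref{thm:lower} gives $\Thet=\widetilde\Omega(\min\{D\sqrt\kappa,\sqrt{n\kappa},\kappa\})$.
\end{proof}

\end{document}
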